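# How Far Back Must a Minimum d-Separating Set Reach in a Dynamic Belief Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Acid and de Campos showed that a minimum d-separating set for two nodes of a directed acyclic graph (dag) can be found by a flow computation on their ancestors. In a dynamic belief network there may be infinitely many ancestors, and we determine how much further the search can be restricted. We consider time-invariant networks with $n$ variables per slice and arcs of lag zero or one. If all variables are observed, then every minimum d-separating set for two nodes of the present slice lies within $n^3$ steps of the present. We construct networks in which every such set reaches $\Omega(n^3)$ steps back. If hidden variables are allowed, and only observed nodes may be used, then the worst-case size and depth of a minimum set, when a finite one exists, are both $e^{(1+o(1))\sqrt{n\ln n}}$. Two hidden variables suffice to attain this. With an unrestricted number of hidden variables, deciding whether a finite observed d-separating set exists is PSPACE-complete.

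## 1 INTRODUCTION

A belief network tells us which observations make two variables irrelevant to each other. Observations are costly, and independence tests deteriorate as the conditioning set grows, so it is natural to ask for as few as possible. This problem was solved in (Acid-Campos 1996) in two steps. First, every node that is not an ancestor of the two given nodes is discarded. Second, a minimum cut is computed in the moral graph of what remains. The method also works when some nodes are hidden and may not be used. In that case the existence of a d-separating set can be decided in linear time, and a minimum one found in polynomial time (Tian et al. 1998, van der Zander et al. 2019).

We ask how far the first step can be improved. The question is unavoidable for dynamic belief networks (Dean-Kanazawa 1989), in which one slice of $n$ variables is repeated indefinitely into the past, because discarding the non-ancestors may leave an infinite graph. Our basic problem is: *how many past slices must be kept in order to find a minimum d-separating set for two nodes?* Its extension is the same question when some variables are hidden. The answers tell us how large a graph the flow algorithm needs, and how long a record is needed for the corresponding independence test.

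Without hidden variables, a parent set always d-separates two non-adjacent nodes, and it reaches only one step back. One might expect minimum sets to stay nearby too. For networks with lags zero and one, we prove the following.

- For two nodes of the present slice, $n^3$ past slices suffice and $\Omega(n^3)$ may be necessary. Looking only $d\le n^3$ steps back costs a factor $\Theta(\min\{n,n^3/d\})$ in the size of the set, in the worst case (Theorems 1 and 2).
- For two nodes whose distance in time is written in binary, the minimum size is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 3).
- With hidden variables, the size and depth required for two present nodes are governed by Landau's function, the largest order of a permutation of $n$ objects (Theorem 4). With 104 variables, two of them hidden, the smallest observed d-separating set can be finite and have more than $2\cdot10^8$ nodes.
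- When the number of hidden variables is unrestricted, the existence of a finite observed d-separating set is PSPACE-complete (Theorem 5).

The closest earlier work is (Gerhardus et al. 2023). It gives a cutoff for the search for common ancestors, and uses it to project an infinite network onto a *given* finite window. This decides whether a given finite set d-separates two nodes, but it does not locate a smallest set or say which window to choose. Our Proposition 1 is an elementary cutoff of the same kind. Finite segments that suffice for identifying causal effects are studied in (Jahn et al. 2025).

Gerhardus (2024) studies the ancestral graphs of observed windows, and defines their limit as the window grows. Two nodes are non-adjacent in this limit exactly when a finite observed set d-separates them. Theorem 4 therefore gives the worst-case window length at which adjacencies within the present slice settle, and Theorem 5 shows that computing the limit is PSPACE-hard. We know of no earlier bounds on either question.

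Section 2 fixes the notation. Section 3 reduces the infinite network to a finite one, and Section 4 shows that this reduction has the best possible order. Section 5 treats hidden variables, and Section 6 contains some final comments.

## 2 PRELIMINARIES

A *dynamic network* is specified by $n\ge2$ variables and a set of arcs between them, each with *lag* 0 or 1. The arcs of lag 0 contain no directed cycle. The associated infinite dag $G$ has a node $v_t$ for every variable $v$ and every integer $t\ge0$. We call $t$ the *age* of the node, so that slice 0 is the present. An arc $u\to v$ of lag $\delta$ produces the arcs $u_{t+\delta}\to v_t$ for all $t$. The subgraph induced by the nodes of age at most $T$ is $G_T$. A *root* is a variable without parents.

Throughout, $x$ and $y$ are non-adjacent nodes of age at most $\tau$. Separating and d-separating sets are finite and contain neither $x$ nor $y$. The *depth* of a set is the largest age in it, or 0 if it is empty. *Minimum* refers to size and *minimal* to inclusion.

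One of the two nodes, say $x$, is not a descendant of the other. The parents of $y$ then form a d-separating set with at most $2n-1$ nodes and depth at most $\tau+1$.

We count every node among its own ancestors and descendants. Let $A$ be the set of ancestors of $x$ or $y$. A *family* consists of a node of $A$ together with its parents. The *moral graph* $M$ has node set $A$, and two nodes are adjacent in it if some family contains both. Adjacent nodes differ in age by at most one. We write $M_{\le s}$, $M_{>s}$ and $M_{(s,s']}$ for the subgraphs induced by the indicated ages.

We use two facts from (Lauritzen et al. 1990) and (Acid-Campos 1996, Section 3):

$$Z\text{ d-separates }x,y\text{ in }G\ \Longrightarrow\ Z\cap A\text{ separates }x,y\text{ in }M,\tag{1}$$

$$Z\subseteq A\text{ separates }x,y\text{ in }M\ \Longrightarrow\ Z\text{ d-separates }x,y\text{ in }G.\tag{2}$$

They are known for finite dags, so they hold for $G_T$ and $M_{\le T}$ when $T\ge\tau$. They pass to $G$ and $M$ because every chain lies in some truncation, and a node of $G_T$ has the same descendants in $G_T$ as in $G$. In particular, minimal d-separating sets are contained in $A$.

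To show that $Z$ separates $x$ and $y$ in $M$, it is enough to find a set $B$, containing exactly one of them, such that every family meeting $B$ lies in $B\cup Z$. We then say that $Z$ *encloses* $B$.

All our examples use the following device. In them, $x$ and $y$ are copies of two childless variables, which we denote by the same letters. A *clock of period $q$ for $y$* consists of variables $c^0,\dots,c^{q-1}$, arcs $c^{(r+1)\bmod q}\to c^r$ of lag 1, and an arc $c^0\to y$ of lag 0. We call $r$ the *phase* of $c^r$. Clock variables may receive further parents, but no further children. So, if $y$ has age 0, exactly one node of the clock in each slice $t$ belongs to $A$, namely the one of phase $t\bmod q$. We call it the *hand* of age $t$. Clocks for $x$ are defined in the same way.

## 3 REDUCING THE INFINITE NETWORK TO A FINITE ONE

In this Section we show that a minimal d-separating set cannot skip a long interval of time. Put

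$$\Gamma=\binom n2+1 .$$

The first proposition uses the pigeonhole argument on pairs of states that is familiar from automata theory (Černý 1964).

**Proposition 1** *If two nodes of age $t$ have a common ancestor, then they have one of age at most $t+\binom n2$.*

**Proof:** Let $a$ be a youngest common ancestor, of age $t+r$, and fix directed paths from $a$ to the two nodes. For $0\le i<r$, choose a node of age $t+i$ on each path. The two chosen nodes are distinct, since $a$ is youngest.

Suppose that the choices for some $i<i'$ are copies of the same unordered pair of variables. Take the paths from $a$ to the pair of age $t+i'$, and shift them $i'-i$ steps towards the present. We obtain a common ancestor of the pair of age $t+i$, hence of the original nodes, that is younger than $a$. This is impossible, so $r\le\binom n2$. □

A chain in $M$ may turn many times and go arbitrarily far back. The next proposition shows that it can nevertheless be folded into $\Gamma$ slices.

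**Proposition 2** *Let $s\ge\tau$. Every component of $M_{>s}$ contains a node of age $s+1$. Two nodes of age $s+1$ that are connected in $M_{>s}$ are connected in $M_{(s,s+\Gamma]}$.*

**Proof:** For a node $a$ of $M_{>s}$, let $\Lambda(a)$ be the set of its descendants that lie in $A$ and have age $s+1$. A directed path from $a$ to $x$ or $y$ must cross slice $s+1$. So $\Lambda(a)$ is not empty, and the first assertion follows.

Call two nodes of age $s+1$ equivalent if they are connected in $M_{(s,s+\Gamma]}$. Any two members of $\Lambda(a)$ have a common ancestor of age at most $s+\Gamma$, by Proposition 1. The directed paths from it to them lie in $M_{(s,s+\Gamma]}$. Hence $\Lambda(a)$ is contained in one equivalence class, which we denote by $[a]$.

It remains to prove that $[a]=[b]$ for every edge $a$–$b$ of $M_{>s}$. If both ends have age $s+1$, the edge itself shows this. Otherwise one end has age at least $s+2$, so $a$ and $b$ belong to the family of a node $c$ of age at least $s+1$. Then $\emptyset\ne\Lambda(c)\subseteq\Lambda(a)\cap\Lambda(b)$. □

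It follows that whatever lies behind an unused interval of length $\Gamma$ is superfluous.

**Proposition 3** *Let $s\ge\tau$, and let $Z\subseteq A$ have no node with age in $(s,s+\Gamma]$. If $Z$ meets every chain from $x$ to $y$ in $M_{\le s+\Gamma}$, then its nodes of age at most $s$ separate $x$ and $y$ in $M$. Consequently, every minimal d-separating set $Z$ in $G$ has depth at most $\tau+\Gamma|Z|$.*

**Proof:** Suppose that a chain from $x$ to $y$ in $M$ avoids the nodes of $Z$ of age at most $s$. Each of its maximal stretches in $M_{>s}$ begins and ends at age $s+1$. By Proposition 2, we can replace each stretch by one in $M_{(s,s+\Gamma]}$. The result connects $x$ and $y$ in $M_{\le s+\Gamma}$ and avoids $Z$, a contradiction.

For the last assertion, consider the intervals $(\tau+i\Gamma,\tau+(i+1)\Gamma]$ with $0\le i\le|Z|$. One of them contains the age of no node of $Z$. By the first assertion, (2) and minimality, $Z$ has no older node either. □

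We can now say how much of the network the flow algorithm has to see.

**Theorem 1** *If $T\ge\tau+n^3$, then the minimum d-separating sets for $x$ and $y$ in $G$ are exactly those in $G_T$. In particular, one can be found in time polynomial in $n$ and $\tau$.*

**Proof:** In both graphs a minimum set has at most $2n-1$ nodes. Note also that $2n\Gamma\le n^3$.

Let $Z$ be minimum in $G_T$. Then $Z\subseteq A$, and $Z$ misses one of the $2n$ intervals $(\tau+i\Gamma,\tau+(i+1)\Gamma]$ with $0\le i<2n$. By Proposition 3 it separates $x$ and $y$ in $M$, so it d-separates them in $G$.

Conversely, a minimum set in $G$ has depth at most $T$ by Proposition 3, and so it d-separates the two nodes in $G_T$. The two minimum sizes are therefore equal, and the minimum sets coincide. To find one, we apply the algorithm of (Acid-Campos 1996) to $G_T$. □

## 4 THE LOWER BOUNDS FOR THE BASIC PROBLEM

We show first that the term $n^3$ in Theorem 1 has the right order. We then consider the dependence on $\tau$.

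### 4.1 TWO NODES OF THE PRESENT SLICE

The idea is to attach to each of $x$ and $y$ a wide band of nodes running into the past. The two bands are joined by a single node once in about $n^2$ steps. Cutting a band is expensive, and there are infinitely many joins. However, one band has a break after about $n^3$ steps, and the cheapest solution is to cut all the joins up to that break.

**Proposition 4** *Let $p\ge3$ be odd, let $Q=p(p+1)$, and let $1\le j\le p+1$. There is a network with $6p+16$ variables, with $x$ and $y$ of age 0, such that:*

*(a) some d-separating set has $j+3$ nodes;*

*(b) every d-separating set with fewer than $p+5$ nodes contains nodes of ages $Q-1,\,2Q-1,\dots,\,jQ-1$.*

**Proof:** Put $D=jQ$. We use the variables $x$ and $y$, a root $\ell$, and two sets $U$ and $W$ of $p+5$ roots each. We add a clock of period $p$ for $x$, and three clocks of periods $p$, $p+1$ and $p+2$ for $y$. This makes $6p+16$ variables. The remaining arcs are as follows.

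- Every variable of $U$ is a parent of $x$, and every variable of $W$ is a parent of $y$, with lag 0.
- Every variable of $U$ is a parent, with both lags, of every variable in the clock of $x$.
- Every variable of $W$ is a parent, with both lags, of every variable in the clocks of $y$, with one exception per clock. In the clock of period $q$, the exception is the variable of phase $D\bmod q$.
- The root $\ell$ has two children, with lag 0. They are the variable of phase $p-1$ in the clock of $x$ and the variable of phase $p$ in the clock of period $p+1$.

Write $U_t$ and $W_t$ for the copies of $U$ and $W$ of age $t$. The node $\ell_t$ is a parent of two hands exactly when $t\equiv-1\pmod Q$.

(a) Let $Z$ consist of $\ell_{Q-1},\dots,\ell_{jQ-1}$ and the three hands of $y$ of age $D$. Let $B$ consist of $y$, the sets $W_0,\dots,W_D$, the hands of $y$ of age less than $D$, and the nodes $\ell_t\notin Z$ with $t<D$ and $t\equiv-1\pmod{p+1}$.

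The families of $y$ and of its hands of age less than $D$ lie in $B\cup Z$. Each hand of $y$ of age $D$ has the next hand as its only parent, so its family misses $B$. The families of the older hands of $y$, of $x$, and of the hands of $x$ also miss $B$. All other families are singletons. Thus $Z$ encloses $B$, and (2) applies.

(b) The three periods of $y$ are pairwise coprime, and their product exceeds $D$. So, for $0\le t<D$, at least one hand of $y$ of age $t$ is not exceptional, and $W_t\cup W_{t+1}$ is complete in $M$. The set $U_t\cup U_{t+1}$ is complete for every $t$.

Let $t=iQ-1$ with $1\le i\le j$. The node $\ell_t$ shares a child in $A$ with all of $U_t$. It also shares one with all of $W_t$, because the exceptional phase in the clock of period $p+1$ is 0.

If $|Z|<p+5$, then each $U_s$ and each $W_s$ has a node outside $Z$. These nodes give a chain in $M$ of the form

$$x-U_0-\cdots-U_t-\ell_t-W_t-\cdots-W_0-y .$$

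If $Z$ is d-separating, it meets this chain by (1), and it can do so only at $\ell_t$. □

The parameter $j$ also lets us measure the price of a limited memory. Consider the size of a smallest d-separating set of depth at most $d$, divided by the size of a minimum one. Let $\rho(n,d)$ be the largest value of this ratio over all networks with $n$ variables and all non-adjacent $x,y$ of age 0 that the empty set does not d-separate.

**Theorem 2** *There are networks with $n$ variables, and nodes $x,y$ of age 0, for which every minimum d-separating set has depth at least $(1-o(1))\,n^3/216$. Moreover, uniformly for $n\ge34$ and $1\le d\le n^3$,*

$$\rho(n,d)=\Theta\left(\min\{n,\;n^3/d\}\right).$$

**Proof:** Let $p$ be the largest odd integer with $6p+16\le n$, and pad the networks of Proposition 4 with isolated variables. For $j=p+1$, a minimum set has at most $p+4$ nodes by (a). By (b), its depth is at least $p(p+1)^2-1$. This proves the first assertion.

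For the lower bound on $\rho$, take $j=\lfloor(d+1)/Q\rfloor+1$, so that $jQ-1>d$. If $j\le p+1$, Proposition 4 gives

$$\rho(n,d)\ge\frac{p+5}{j+3}=\Omega\left(\frac{n}{1+d/n^2}\right).$$

Otherwise $d=\Omega(n^3)$, and the bound $\rho\ge1$ is enough.

For the upper bound, let $k\ge1$ be the minimum size. A parent set has depth at most 1, so the ratio is at most $2n/k\le 2n$. If $k\Gamma\le d$, the ratio is 1 by Proposition 3. If $k\Gamma>d$, it is less than $2n\Gamma/d\le n^3/d$. □

As an illustration, take $p=3$ and $j=4$. The network has 34 variables, and $x$ and $y$ have 9 and 11 parents. Seven nodes suffice to d-separate them, but every solution with at most seven nodes must observe $\ell$ at ages 11, 23, 35 and 47.

### 4.2 TWO NODES FAR APART

The algorithm of Theorem 1 visits every slice between $x$ and $y$. Since the slices are identical, one might hope for a running time polynomial in $n$ and $\log\tau$. Unless P = NP, this is impossible even if we only want a guarantee slightly better than the factor $2n$ given by a parent set.

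We use the following NP-hard problem (Stockmeyer-Meyer 1973). Given pairs $(r_i,q_i)$ for $1\le i\le k$, written in unary with $0\le r_i<q_i$, is there an integer $t$ with $t\not\equiv r_i\pmod{q_i}$ for all $i$? (The reduction from 3-SAT encodes an assignment by residues modulo the first primes. It forbids residues other than 0 and 1, and for each clause it forbids one residue modulo a product of three primes.)

**Theorem 3** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the size of a minimum d-separating set within a factor $n^{1-\varepsilon}$, when the ages of $x$ and $y$ are written in binary.*

**Proof:** Take a clock of period $q_i$ for $y$, for each $i$. Add a set $W$ of $b$ roots and a variable $e$. Every variable of $W$ is a parent of $x$ and $y$ with lag 0, and of $e$ with both lags. In the $i$th clock, the variable of phase $r_i$ has $e$ as a parent with lag 0. Give $y$ age 0 and $x$ age $\tau=\prod_i q_i$. Then $e_t\notin A$ exactly when $t$ is a solution.

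If there is no solution, then $M$ contains the $b$ internally disjoint chains $y-w_0-\cdots-w_\tau-x$, for $w\in W$. The minimum size is then at least $b$.

If there is a solution, there is one with $0\le t<\tau$. The $k$ hands of age $t$ enclose the set formed by $y$, the nodes of $W_t$ in $A$, and all nodes of $A$ of age less than $t$. The minimum size is then at most $k$.

Finally, let $N=3+\sum_i q_i$ and $b=N^c$, for a fixed integer $c>2/\varepsilon$. Then $n=N+b\le N^{c+1}$, and so $b/k\ge N^{c-1}>n^{1-\varepsilon}$. □

## 5 THE EXTENSION TO HIDDEN VARIABLES

Suppose now that some variables are *hidden* in every slice, and that $x$ and $y$ are observed. A finite d-separating set is *admissible* if all its nodes are observed. A minimum admissible set is a minimal d-separating set, so Proposition 3 still bounds its depth in terms of its size. What we lose is the bound $2n-1$ on that size.

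### 5.1 SIZE AND DEPTH

Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ (Landau 1903). It enters here for the same reason as in the theory of unary automata (Chrobak 1986).

Let $V_t$ be the set of variables whose copy of age $t$ belongs to $A$. For $t\ge\tau$, we obtain $V_{t+1}$ from $V_t$ by applying the Boolean matrix $R$, where $R_{vu}=1$ if $u_1$ is an ancestor of $v_0$.

For an $n\times n$ Boolean matrix, $R^{i+P}=R^i$ whenever $i\ge(n-1)^2+1$. Here $P$ is the least common multiple of the periods of those strong components of its digraph that contain a cycle (Rosenblatt 1957, Schwarz 1970). These periods have sum at most $n$. Hence, with $\sigma=\tau+n^2$,

$$V_{t+P}=V_t\quad\text{for all }t\ge\sigma\tag{3}$$

holds for some $P\le g(n)$. It also holds for $P=n!$.

The next proposition shows that it is enough to look $n$ periods back.

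**Proposition 5** *Let $P\ge1$ satisfy (3), and put $s=\sigma+nP+1$. Let $S$ be the set of observed nodes of $A\setminus\{x,y\}$ of age at most $s$. If any admissible set exists, then $S$ is admissible.*

**Proof:** Let $Z\subseteq A$ be admissible. An edge of $M_{>\sigma}$ comes from the family of a node of age at least $\sigma$. So, by (3), adding $iP$ to all ages maps $M_{>\sigma}$ isomorphically onto $M_{>\sigma+iP}$, for every $i\ge0$. We draw two consequences.

(i) *In each infinite component $K$ of $M_{>\sigma}$, all but finitely many nodes lie in one connected subgraph that avoids $Z$.*

Choose $i$ so that $\sigma+iP$ is at least the depth of $Z$. By Proposition 2, both $M_{>\sigma}$ and $M_{>\sigma+iP}$ have finitely many components. They differ in finitely many nodes, so every infinite component of the first graph contains an infinite component of the second. Being isomorphic, they have equally many infinite components. Thus $K$ contains exactly one, and this is the required subgraph.

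(ii) *If a chain of hidden nodes in $M_{>\sigma}$ runs from age $\sigma+1$ to age $s$, then it is part of an infinite connected set of hidden nodes in $M_{>\sigma}$.*

The chain visits the $n+1$ slices $\sigma+1+iP$ with $0\le i\le n$. It therefore contains two copies $v_t$ and $v_{t+hP}$ of one variable, with $h\ge1$. Shift the part between them by $hP,2hP,\dots$ into the past. Consecutive shifts share an end, so together with the chain they form the required set.

Now suppose that a chain from $x$ to $y$ in $M$ avoids $S$. Its interior nodes of age at most $s$ are hidden. Hence any node of $Z$ on it belongs to a maximal stretch in $M_{>\sigma}$ that goes beyond age $s$.

Such a stretch begins and ends at age $\sigma+1$. Followed from either end, it consists of hidden nodes up to and including its first visit to age $s$. By (ii), each end belongs to an infinite connected set of hidden nodes, inside the component $K$ that contains the stretch. Both sets avoid $Z$, and both meet the subgraph given by (i). So the stretch can be replaced by one that avoids $Z$.

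Replacing all such stretches connects $x$ and $y$ outside $Z$, a contradiction. Therefore $S$ separates them in $M$, and (2) completes the proof. □

The following example shows that almost a full period may be needed, with an observation in every slice of it.

**Proposition 6** *For every $n\ge9$ there is a network with $n$ variables, only two of them hidden, and nodes $x,y$ of age 0, with the following property. Admissible sets exist, and each of them contains a node of every age from $0$ to $g(n-7)-2$.*

**Proof:** Take clocks for $y$ whose periods have sum at most $n-7$ and least common multiple $P=g(n-7)$. The other variables are $x$, $y$, two hidden roots $u$ and $w$, an observed root $\ell$, and two observed variables $e$ and $f$. We pad with isolated variables if necessary. The remaining arcs are:

- $u\to x$, $w\to y$, $\ell\to e$ and $\ell\to f$, with lag 0;
- $u\to e$ and $w\to f$, with both lags;
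- arcs of lag 0 from $e$ and $f$ to every clock variable, except the variable of phase $q-1$ in each clock of period $q$.

Thus $e_t$ and $f_t$ belong to $A$ unless $t\equiv-1\pmod P$. For every $t\le P-2$, the graph $M$ contains the chain

$$x-u_0-\cdots-u_t-\ell_t-w_t-\cdots-w_0-y .$$

Its only observed interior node is $\ell_t$, so every admissible set contains $\ell_t$.

On the other hand, $e_{P-1}\notin A$. Hence the nodes $e_t$ and $\ell_t$ with $t\le P-2$ enclose $\{x,u_0,\dots,u_{P-1}\}$, and they form an admissible set. □

Together, these two propositions determine the worst case.

**Theorem 4** *Let $x$ and $y$ have age 0, and suppose that an admissible set exists. Then one exists with depth at most $n\,g(n)+n^2+1$. Over all such instances with $n$ variables, the largest value of each of the following is $e^{(1+o(1))\sqrt{n\ln n}}$:*

- *the least depth of an admissible set;*
- *the size of a minimum admissible set;*
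- *the depth of a minimum admissible set.*

*The same holds for networks with exactly two hidden variables.*

**Proof:** Apply Proposition 5 with $P\le g(n)$. The set $S$ has depth at most $s\le n\,g(n)+n^2+1$, and at most $n(s+1)$ nodes. By Proposition 3, a minimum admissible set has depth at most $\Gamma n(s+1)$. Proposition 6 makes all three quantities at least $g(n-7)-2$. Landau's estimate finishes the proof. □

For instance, the periods $16,9,5,7,11,13,17,19$ have sum 97 and least common multiple $232\,792\,560$. They give the example with 104 variables mentioned in the introduction.

One hidden variable $h$ is not enough for this effect. Let $x$ and $y$ have age 0, and suppose that an admissible set exists. Consider the sets of hidden nodes that can be reached in $M$ from $x$ and from $y$, respectively, through hidden nodes only. They are disjoint, so one of them misses $h_2$ and lies in slices 0 and 1. The neighbors of this set and of its endpoint then provide an admissible set with at most $3n$ nodes.

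### 5.2 DECIDING WHETHER AN ADMISSIBLE SET EXISTS

A hand can switch an edge of the moral graph on and off, by deciding whether a common child is an ancestor of $y$. We shall use many such switches to evaluate a quantified Boolean formula along the time axis.

The idea of spreading a polynomial-space computation over a narrow structure of exponential length appears in (Cai-Furst 1991). It is used for temporal graphs with symbolically described edges in (Austin et al. 2025). Here our edges are undirected, and they can only test the age modulo small numbers. We therefore begin by recovering binary digits from residues, using precomputed Chinese remainder constants as in (Beame et al. 1986).

A *switching network* is an undirected multigraph with two terminals, in which each edge carries a condition $t\equiv r\pmod q$. It *conducts at $t$* if the edges whose conditions hold connect the terminals. For $0\le t<2^m$, let $z_1(t),\dots,z_m(t)$ be the binary digits of $t$, least significant first.

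**Proposition 7** *Given $m$, an index $i\le m$ and a digit $a\in\{0,1\}$, we can construct, in time polynomial in $m$, a switching network that conducts at $t\in[0,2^m)$ if and only if $z_i(t)=a$. Its moduli are among the first $m$ primes.*

**Proof:** Let $q_1,\dots,q_m$ be these primes and $\Pi\ge2^m$ their product. Let $c_k(r)\in[0,\Pi)$ be congruent to $r$ modulo $q_k$ and to 0 modulo the other primes. Then

$$\sum_{k=1}^m c_k(t\bmod q_k)=t+\lambda_0\Pi\quad\text{for some }0\le\lambda_0<m .$$

Let $h$ be least with $2^h\ge(m+1)\Pi$. For $0\le\lambda<m$, put

$$F_\lambda=\Big(\sum_{k=1}^m c_k(t\bmod q_k)-\lambda\Pi\Big)\bmod 2^h .$$

We have $F_{\lambda_0}=t$, and $F_\lambda\ge\Pi\ge 2^m$ for every other $\lambda$.

For fixed $\lambda$, we compute $F_\lambda$ by adding the $m$ numbers $c_k(t\bmod q_k)$ to the constant $(-\lambda\Pi)\bmod2^h$, one binary column at a time. A state records the column, the next summand, and the running total of the column including the carry. This total is at most $2m+1$, so there are polynomially many states. Each transition is determined by the current state and one residue $t\bmod q_k$.

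Omit the transitions that complete a column whose digit contradicts $F_\lambda<2^m$, or that make the $i$th digit different from $a$. Let the remaining transitions that complete the last column lead to a single final state.

Regard the transitions as undirected edges, labelled by their residue conditions. For given $t$, each state has at most one enabled outgoing transition, and every run terminates. An enabled edge joins two states whose runs end at the same state. Hence the initial state is connected to the final state exactly when its run ends there.

The required network is the parallel composition of these $m$ networks, one for each $\lambda$. □

By series and parallel composition, we obtain a switching network of polynomial size for any and/or formula in the digits and their negations. This is all that the reduction needs.

**Theorem 5** *Given a dynamic network, its set of hidden variables, and two non-adjacent observed nodes of age 0, it is PSPACE-complete to decide whether an admissible set exists. This remains true when every hidden variable is a root.*

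**Proof:** *Membership.* Apply Proposition 5 with $P=n!$. An admissible set exists if and only if $S$ separates $x$ and $y$ in $M$. By Proposition 3, this can be tested in $M_{\le s+\Gamma}$. The nodes of that graph have names of polynomial length. Membership in $A$, and hence adjacency, can be tested in polynomial time by repeated squaring of $R$. Connectivity can therefore be decided in polynomial space (Savitch 1970).

*Hardness.* Let $\Phi=\mathsf Q_mz_m\cdots\mathsf Q_1z_1\,\varphi$ be a quantified Boolean formula, with $\varphi$ in conjunctive normal form. Deciding its truth is PSPACE-complete (Stockmeyer-Meyer 1973). We first describe an undirected graph that evaluates $\Phi$, and then realize it inside a moral graph.

The graph has nodes $\alpha^j_t$ and $\beta^j_t$, for $0\le j\le m$ and $0\le t<2^m$. Its edges, which we call *links*, are listed below. Here $1\le j\le m$, and the conditions refer to the digits of $t$.

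| Case | Link | Condition |
|---|---|---|
| all | $\alpha^0_t-\beta^0_t$ | $\varphi(z_1,\dots,z_m)$ is true |
| all | $\alpha^j_t-\alpha^j_{t+1}$ and $\beta^j_t-\beta^j_{t+1}$ | one of $z_1,\dots,z_j$ is 0 |
| $\mathsf Q_j=\exists$ | $\alpha^j_t-\alpha^{j-1}_t$ and $\beta^j_t-\beta^{j-1}_t$ | $z_j=0$ or $z_j=1$ |
| $\mathsf Q_j=\forall$ | $\alpha^j_t-\alpha^{j-1}_t$ | $z_j=0$ |
| $\mathsf Q_j=\forall$ | $\beta^j_t-\beta^{j-1}_t$ | $z_j=1$ |
| $\mathsf Q_j=\forall$ | $\beta^{j-1}_t-\alpha^{j-1}_{t+1}$ | $z_j=0$ and $z_1=\dots=z_{j-1}=1$ |

Observe that no link leads from age $2^m-1$ to age $2^m$.

A *$j$-block* is an interval $I$ of $2^j$ ages on which $z_{j+1},\dots,z_m$ are constant. Let $H(I)$ be the subgraph induced by the nodes with age in $I$ and superscript at most $j$. The nodes $\alpha^j_t$ with $t\in I$ form a connected set, and so do the nodes $\beta^j_t$. We regard these two sets as the terminals of $H(I)$.

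For $j\ge1$, let $I_0$ and $I_1$ be the halves of $I$. According to the table, $H(I)$ joins $H(I_0)$ and $H(I_1)$ in parallel if $\mathsf Q_j=\exists$, and in series if $\mathsf Q_j=\forall$. By induction on $j$, the terminals of $H(I)$ are connected in $H(I)$ exactly when $\mathsf Q_jz_j\cdots\mathsf Q_1z_1\,\varphi$ holds for the digits fixed by $I$. In particular, $\alpha^m_0$ and $\beta^m_0$ are connected if and only if $\Phi$ is true.

We now build the dynamic network. The symbols $\alpha^j$ and $\beta^j$ become hidden roots. We replace each of the $O(m)$ types of link by a switching network for its condition. The internal vertices of that network become new hidden roots, whose copies of age $t$ serve the link indexed by $t$. Every edge of these networks then has the following form: join $v_t$ and $v'_{t+\delta}$ when $t\equiv r\pmod q$, where $\delta\in\{0,1\}$.

We add an observed clock for $y$ for each modulus $q$. For each edge as above we add an observed variable $e$. Its parents are $v$ with lag 0 and $v'$ with lag $\delta$. Its only child, with lag 0, is the variable of phase $r$ in the clock of period $q$. Finally, we add the arcs $\alpha^m\to x$ and $\beta^m\to y$, with lag 0. The construction takes polynomial time.

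Two hidden nodes are adjacent in $M$ exactly when they have a common child in $A$, and $e_t\in A$ exactly when $t\equiv r\pmod q$. So the edges of $M$ between hidden nodes are precisely the enabled edges of the switching networks. Each copy of a switching network meets the other hidden nodes only at its terminals. The only neighbor of $x$ is $\alpha^m_0$, and the only hidden neighbor of $y$ is $\beta^m_0$.

If $\Phi$ is true, then $x$ and $y$ are joined in $M$ by a chain whose interior is hidden. By (1), no admissible set exists.

If $\Phi$ is false, let $B$ consist of $x$ and all hidden nodes connected to $\alpha^m_0$ through hidden nodes. This set does not contain $\beta^m_0$. It is finite, because no link reaches age $2^m$ from a younger slice. Its neighbors in $M$ are finitely many observed nodes, and $y$ is not among them. They form an admissible set.

Thus an admissible set exists if and only if $\Phi$ is false. Since PSPACE is closed under complement, the proof is complete. □

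## 6 CONCLUDING REMARKS

We have determined how far the reduction of Acid and de Campos can be sharpened in dynamic networks with lags zero and one. When everything is observed, their algorithm needs only the ancestors of age at most $\tau+n^3$, and the exponent cannot be lowered. With hidden variables no polynomial window suffices. The existence problem, which takes linear time in a finite dag, then becomes PSPACE-complete.

All these results concern the graphical criterion. They say nothing about the numerical strength of a dependence transmitted through the remote past. The superpolynomial examples also depend on periodic structure. If every variable is its own parent with lag 1, then (3) holds with $P=1$. Proposition 5 then gives an admissible set of depth $\tau+O(n^2)$ whenever one exists.

Two quantitative questions remain. The first is the constant in the cubic bound, which we have placed between $1/216$ and 1. The second concerns lags up to $L$. Grouping $L$ slices into one gives a network with $nL$ variables, to which our upper bounds apply, but we have not determined the best dependence on $L$.
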